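\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\title[Flow invariance for the sabra shell model]{An Elementary Proof of Flow Invariance under Feedback for the Sabra Shell Model of Turbulence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biswas and Dharmatti showed that a feedback with values in the inward normal cone keeps the viscous sabra shell model inside a closed convex set $K$, provided $K$ contains the origin and is invariant under the resolvents of the dissipation operator $A$. The initial state lies in $D(A)\cap K$ and the force is $W^{1,1}$ in time. Their proof truncates the nonlinearity and relies on the theory of m-accretive operators and nonlinear semigroups. We give a short self-contained proof which uses none of these. It passes to the limit once, in a sequence of ordinary differential equations, and reads off the full regularity statement and the feedback law from the resulting inequality. The same argument covers constraint sets that are closed in $V=D(A^{1/2})$, with $V'$-valued controls, and approximate invariance by controls on finitely many shells.
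\end{abstract}

\maketitle

\section{Introduction}

Shell models describe a turbulent flow by one complex amplitude $u_n$ for each wave number $k_n=k_0\lambda^n$, where $k_0>0$ and $\lambda>1$. Only nearby shells interact. The sabra model of L'vov et al.\ \cite{Lvov} reads
\begin{equation}\label{sabra}
\frac{du_n}{dt}=i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big)-\nu k_n^2u_n+f_n
\end{equation}
for $n\geq1$. Here $u_{-1}=u_0=0$, $\nu>0$, and $a,b,c$ are real with $a+b+c=0$. Constantin, Levant and Titi \cite{CLT} wrote the model as $u'+\nu Au+B(u)=f$ in $l^2$ and proved global regularity.

A natural control problem is to add a feedback force which keeps the state in a given convex set $K$, for instance an enstrophy ball. Barbu and Sritharan \cite{BS} treated this problem for the Navier--Stokes equations, and Biswas and Dharmatti \cite{BD} for the sabra model. Our subject is the main invariance theorem of the latter paper, \cite[Theorem 4.1]{BD}. The optimal control problems studied there are independent of it, and we do not discuss them.

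The proof in \cite{BD} follows \cite{BS}. One truncates $B$ outside an enstrophy ball and checks, case by case, that the truncated operator is quasi-accretive. The normal cone is added by means of Yosida approximation and Minty's theorem. The solution, its Lipschitz continuity and its right derivative are then taken from the generation theorem for nonlinear semigroups. Finally, an enstrophy estimate removes the truncation.

Semigroup theory is also the tool in the related works of Br\'ezis \cite{BrNS}, Lefter \cite{Lefter}, and Gautam, Kinra and Mohan \cite{GKM}. Kashiwabara \cite{Ka} recently avoided truncation, for a much wider class of equations, by discretizing time. His argument uses a surjectivity theorem for pseudo-monotone operators and, for Lipschitz solutions, results on evolution equations with maximal monotone operators. The earlier work closest to ours in method is that of Lions \cite{Lions} and of M\"uller and Naumann \cite{MN}, where Galerkin approximation is combined with a penalty or with a regularization of the convex term.

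The proof below uses no existence or regularity theorem beyond that of Picard and Lindel\"of in finite dimensions. Its other tools are Gronwall's and Fatou's lemmas, the Arzel\`a--Ascoli theorem and basic Hilbert space theory. Three observations keep it short.
\begin{enumerate}
\item The operator $\nu A+B$ is already quasi-monotone on \emph{energy} balls, so there is nothing to truncate. Once $u'$ is bounded, the energy inequality also bounds the enstrophy, so no separate enstrophy estimate is needed.
\item We span the Galerkin spaces by points of $K$ and tie the penalty to the dimension. Then there is only one limit, and neither the time derivative nor the penalty term has to converge.
\item The inequality obtained in the limit contains all the remaining assertions. Testing it with $u(t)$ identifies the feedback, and testing its differentiated form with $(I+\varepsilon A)^{-1}u(t)$ bounds $Au(t)$.
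\end{enumerate}
Our contribution is this arrangement; the separate devices are classical. Inequality \eqref{evi} is of the kind B\'enilan \cite{Be} used to define integral solutions. Comparing a solution with its time translate, and identifying a right derivative as a weak limit of least norm, are familiar from semigroup theory \cite[Chapter III]{Br}. Regularity through resolvent invariance goes back to Br\'ezis and Stampacchia \cite{BSt}. We prove all that we use of these.

Section 2 fixes the spaces and proves the properties of $B$. Section 3 proves the invariance theorem, derives the two companion theorems of \cite[Section 4]{BD} from the same proof, and ends with an example. Section 4 is a brief summary.

\section{Functional setting}

We regard $H=l^2(\mathbb C)$ as a real Hilbert space, with scalar product $(u,v)=\operatorname{Re}\sum_nu_nv_n^*$ and norm $|\cdot|$. Let $(A^su)_n=k_n^{2s}u_n$. The space $V=D(A^{1/2})$ has norm $\|u\|=|A^{1/2}u|$. Its dual $V'$ has norm $|A^{-1/2}u|$, and the pairing $\langle\cdot,\cdot\rangle$ extends $(\cdot,\cdot)$. The inclusion $V\subset H$ is compact because $k_n\to\infty$. Put
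\[
B(u)_n=-i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big),\qquad \Gamma=\nu A+B .
\]
With a control $g$, the model \eqref{sabra} becomes
\begin{equation}\label{loop}
\frac{du}{dt}+\Gamma u=f+g,\qquad u(0)=u^0 .
\end{equation}
We identify $f\in W^{1,1}([0,T],H)$ with its continuous representative; in particular $f\in L^2([0,T],H)$. The first three of the following properties are known from \cite{CLT}.

\begin{thm}[Properties of $B$ and $\Gamma$]\label{propB}
There is a constant $C$ for which the following hold.
\begin{enumerate}
\item $\|B(u)-B(v)\|_{V'}\leq C(|u|+|v|)|u-v|$ for $u,v\in H$.
\item $|B(u)|\leq C|u|\|u\|$ for $u\in V$.
\item $(B(u),u)=0$ for $u\in V$.
\item For every $R\geq0$ there is $L\geq0$ such that, for $u,v\in V$ with $|u|,|v|\leq R$,
\[
\langle\Gamma u-\Gamma v,u-v\rangle\geq\tfrac{\nu}{2}\|u-v\|^2-L|u-v|^2 .
\]
\item If $(v^j)$ is bounded in $V$ and $v^j\to v$ in $H$, then $v^j\rightharpoonup v$ in $V$ and
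\[
\langle\Gamma v,v-z\rangle\leq\liminf_j\,\langle\Gamma v^j,v^j-z\rangle\qquad\forall z\in V .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Up to conjugations and constant factors, each of the three terms of $B(u)_n$ has the form $k_nu_{n+r}u_{n+s}$ with $r,s$ fixed. Termwise products of sequences satisfy $|xy|\leq|x||y|$, and $k_n=\lambda^{-r}k_{n+r}$. This gives (1) and (2). With $\sigma=\sum_{n\geq2}k_nu_{n+1}u_n^*u_{n-1}^*$, shifting indices gives
\[
\sum_nB(u)_nu_n^*=-i\big((a+b)\sigma-c\sigma^*\big)=ic(\sigma+\sigma^*).
\]
This is purely imaginary, which proves (3). Property (4) follows from (1) and Young's inequality. In (5), $v$ is the only possible weak limit point of $(v^j)$ in $V$. The inequality holds because the norm of $V$ is weakly lower semicontinuous and $B(v^j)\to B(v)$ in $V'$ by (1).
\end{proof}

Let $P$ be the nearest point projection onto a nonempty closed convex set $D\subset H$, and let $Q=I-P$. We have $(Qv,Pv-z)\geq0$ for all $z\in D$. Hence
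\begin{equation}\label{proj}
(Qv,v-z)\geq|Qv|^2\quad(z\in D),\qquad (Qv-Qw,v-w)\geq|Qv-Qw|^2 .
\end{equation}
For the second inequality, add $(Qv,Pv-Pw)\geq0$ and $(Qw,Pw-Pv)\geq0$. In particular, $Q$ is monotone and Lipschitz.

We use Gronwall's lemma in the following form. If $w$ is absolutely continuous and $(w',w)\leq L|w|^2+\varphi|w|$ a.e., where $L\geq0$ and $\varphi\geq0$ is integrable, then $|w(t)|\leq e^{Lt}\big(|w(0)|+\int_0^t\varphi\big)$.

\section{Invariant Subspace}

\begin{defi}[Normal cones]
For a convex set $K\subset H$ and $x\in K$, let
\[
N_K(x)=\{w\in H:(w,x-z)\geq0\ \ \forall z\in K\}.
\]
When $K\subset V$, the cone $N_K^*(x)$ is defined in the same way with $w\in V'$.
\end{defi}

For a nonempty closed convex set $S\subset H$, we write $S^0$ for its element of least norm. The next statement is \cite[Theorem 4.1]{BD}, with uniqueness added. For the sign of $g$, see Remark \ref{misprints}.

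\begin{thm}\label{main}
Let $K$ be a closed convex subset of $H$ with $0\in K$ and
\begin{equation}\label{res}
(I+\varepsilon A)^{-1}K\subset K\qquad\forall\varepsilon>0 .
\end{equation}
Let $u^0\in D(A)\cap K$ and $f\in W^{1,1}([0,T],H)$. Then there is a unique pair
\begin{gather*}
u\in W^{1,\infty}([0,T],H)\cap L^\infty([0,T],D(A))\cap C([0,T],V),\qquad
g\in L^\infty([0,T],H)
\end{gather*}
which solves \eqref{loop} with $u(t)\in K$ for all $t\in[0,T]$ and $g(t)\in-N_K(u(t))$ a.e. At every $t\in[0,T)$ the right derivative of $u$ exists in $H$, and
\begin{equation}\label{right}
\frac{d^+u}{dt}(t)+\big(\Gamma u(t)-f(t)+N_K(u(t))\big)^0=0 .
\end{equation}
The control is given on $[0,T)$ by the feedback law
\begin{equation}\label{law}
g(t)=\Gamma u(t)-f(t)-\big(\Gamma u(t)-f(t)+N_K(u(t))\big)^0 .
\end{equation}
\end{thm}

\begin{proof}
Put $\mathcal K=K\cap V$. In Steps 1--3 we use only that $\mathcal K$ is a closed convex subset of $V$ containing $0$ and $u^0$.

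\medskip
\emph{Step 1. An ordinary differential equation.}
Choose a sequence $z_1=u^0,z_2,\dots$ in $\mathcal K$ which is dense in $\mathcal K$ for the norm of $V$. Let $E_N$ be the real span of $z_1,\dots,z_N$. Let $P_N$ be the projection in $H$ onto $\mathcal K\cap E_N$, and let $Q_N=I-P_N$. Since $E_N$ has finite dimension, we can fix $\mu_N>0$ with $\mu_N|v|^2\geq N\|v\|^2$ on $E_N$. Define $U_N(t)\in E_N$ by
\begin{equation}\label{ode}
\langle U_N'+\Gamma U_N+\mu_NQ_NU_N-f,v\rangle=0\quad\forall v\in E_N,\qquad U_N(0)=u^0 .
\end{equation}
The vector field is continuous in time and locally Lipschitz in the state, so a local $C^1$ solution exists. Take $v=U_N-z$ with $z\in\mathcal K\cap E_N$. By \eqref{proj},
\begin{equation}\label{basic}
(U_N',U_N-z)+\langle\Gamma U_N-f,U_N-z\rangle+N\|Q_NU_N\|^2\leq0 .
\end{equation}
For $z=0$, Theorem \ref{propB}(3) turns this into
\begin{equation}\label{energy}
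(U_N',U_N)+\nu\|U_N\|^2+N\|Q_NU_N\|^2\leq(f,U_N).
\end{equation}
Thus $|U_N|\leq R:=|u^0|+\int_0^T|f|$, and $U_N$ exists on all of $[0,T]$.

Next let $w(t)=U_N(t+h)-U_N(t)$. Subtract the equations \eqref{ode} at the times $t+h$ and $t$, and take $v=w(t)$. Theorem \ref{propB}(4) and the monotonicity of $Q_N$ give
\begin{equation}\label{shift}
(w',w)+\tfrac{\nu}{2}\|w\|^2\leq L|w|^2+|f(t+h)-f(t)|\,|w| .
\end{equation}
By Gronwall's lemma, $|w(t)|\leq e^{LT}\big(|w(0)|+h\int_0^T|f'|\big)$. Moreover $Q_Nu^0=0$ and $\Gamma u^0\in H$, so \eqref{ode} at $t=0$ gives $|U_N'(0)|\leq|f(0)-\Gamma u^0|$. Dividing by $h$ and letting $h\downarrow0$, we find
\begin{equation}\label{lip}
|U_N'|\leq M:=e^{LT}\Big(|f(0)-\Gamma u^0|+\int_0^T|f'|\Big)\quad\text{on }[0,T].
\end{equation}
Inserting this in \eqref{energy} yields
\begin{equation}\label{vbound}
\nu\|U_N\|^2+N\|Q_NU_N\|^2\leq(M+\max|f|)R\quad\text{on }[0,T].
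\end{equation}

\medskip
\emph{Step 2. The limit.}
By \eqref{lip}, \eqref{vbound} and the Arzel\`a--Ascoli theorem, a subsequence of $(U_N)$ converges in $C([0,T],H)$. Its limit $u$ is $M$-Lipschitz in $H$, is bounded in $V$, and satisfies $u(0)=u^0$. By \eqref{vbound}, the points $U_N(t)-Q_NU_N(t)$ of $\mathcal K$ converge weakly in $V$ to $u(t)$. Closed convex sets are weakly closed, so $u(t)\in\mathcal K$ for every $t$.

Take $z=z_j$ in \eqref{basic}, drop the last term and integrate over $[t,t+h]\subset[0,T]$. The integrands are uniformly bounded, so Theorem \ref{propB}(5) and Fatou's lemma give
\begin{equation}\label{evi}
\tfrac12|u(t+h)-z|^2-\tfrac12|u(t)-z|^2+\int_t^{t+h}\langle\Gamma u-f,u-z\rangle\,ds\leq0 .
\end{equation}
Since $\Gamma u$ is bounded in $V'$, the left side is continuous in $z\in V$. Hence \eqref{evi} holds for all $z\in\mathcal K$.

\medskip
\emph{Step 3. The right derivative.}
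Fix $t\in[0,T)$. Put $x=u(t)$ and $q_h=(u(t+h)-x)/h$, so that $|q_h|\leq M$. Consider the closed convex set
\[
S=\{p\in H:\ \langle p+\Gamma x-f(t),x-z\rangle\leq0\ \ \forall z\in\mathcal K\}
=H\cap\big(f(t)-\Gamma x-N_{\mathcal K}^*(x)\big).
\]
The first two terms of \eqref{evi} add up to at least $h(q_h,x-z)$. The integrand is lower semicontinuous in time, by Theorem \ref{propB}(5). Dividing \eqref{evi} by $h$, we see that every weak limit point of $q_h$ as $h\downarrow0$ lies in $S$. In particular $S\neq\emptyset$. Let $p=S^0$.

We use Theorem \ref{propB}(4) and the continuity of $f$, and then the definition of $S$ with $z=u(t+s)$. As $s\downarrow0$, they give
\begin{align*}
\langle f(t+s)-\Gamma u(t+s),u(t+s)-x\rangle
&\leq\langle f(t)-\Gamma x,u(t+s)-x\rangle+o(s)\\
&\leq s(p,q_s)+o(s).
\end{align*}
Therefore \eqref{evi} with $z=x$ implies
\[
\tfrac12h^2|q_h|^2\leq|p|\int_0^hs|q_s|\,ds+o(h^2).
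\]
So $\ell=\limsup_{h\downarrow0}|q_h|$ satisfies $\ell^2\leq|p|\ell$, that is, $\ell\leq|p|$. Every weak limit point of $q_h$ thus lies in $S$ and has norm at most $|p|$, so it equals $p$. Hence $q_h\rightharpoonup p$, and the convergence is strong because $\ell\leq|p|$. We have proved
\begin{equation}\label{minimal}
\frac{d^+u}{dt}(t)=p=S^0,\qquad|p|\leq M .
\end{equation}

\medskip
\emph{Step 4. The bound on $Au$.}
Keep $t,x,p$ as in Step 3. By \eqref{res}, the point $z=(I+\varepsilon A)^{-1}x$ lies in $\mathcal K$. The vector $y=(x-z)/\varepsilon$ has coordinates $y_n=k_n^2x_n/(1+\varepsilon k_n^2)$. Since $p\in S$,
\[
\nu|y|^2\leq\nu\langle Ax,y\rangle\leq(f(t)-B(x)-p,y).
\]
Apply the Cauchy--Schwarz inequality and let $\varepsilon\downarrow0$. By monotone convergence, $x\in D(A)$ and
\[
\nu|Ax|\leq|f(t)|+|B(x)|+M .
\]
By Theorem \ref{propB}(2), this bounds $|Au|$ uniformly on $[0,T)$, and by Fatou's lemma also at $T$. The inequality $\|v\|^2\leq|Av||v|$, applied to $v=u(t)-u(s)$, now gives $u\in C([0,T],V)$.

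For $z\in K$ we have $(I+\varepsilon A)^{-1}z\to z$ in $H$, so $\mathcal K$ is dense in $K$. Consequently $H\cap N_{\mathcal K}^*(x)=N_K(x)$. Since $\Gamma x\in H$, it follows that $S=f(t)-\Gamma x-N_K(x)$, and \eqref{minimal} becomes \eqref{right}.

Being a Lipschitz curve in a Hilbert space, $u$ belongs to $W^{1,\infty}([0,T],H)$, and $u'=d^+u/dt$ a.e. Define $g=d^+u/dt+\Gamma u-f$. This function is bounded in $H$ and has measurable coordinates, so $g\in L^\infty([0,T],H)$. It satisfies \eqref{loop} by definition. By \eqref{right}, it satisfies \eqref{law} and $g(t)\in-N_K(u(t))$ on $[0,T)$.

Finally, if $(\tilde u,\tilde g)$ is another such pair, then $(g-\tilde g,u-\tilde u)\leq0$ by the definition of $N_K$. Theorem \ref{propB}(4) and Gronwall's lemma give $\tilde u=u$, and hence $\tilde g=g$.
\end{proof}

Condition \eqref{res} entered only in Step 4. Without it we obtain \cite[Theorem 4.2]{BD}, in the form explained in Remark \ref{misprints} and under a weaker assumption on $f$.

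\begin{thm}\label{second}
Let $K$ be a closed convex subset of $V$ with $0\in K$. Let $u^0\in D(A)\cap K$ and $f\in W^{1,1}([0,T],H)$. Then \eqref{loop} has a solution
\[
u\in W^{1,\infty}([0,T],H)\cap W^{1,2}([0,T],V),\qquad g\in L^\infty([0,T],V'),
\]
with $u(t)\in K$ for all $t$. For every $t\in[0,T)$ we have $g(t)\in-N_K^*(u(t))$ and
\[
\frac{d^+u}{dt}(t)+\Big(H\cap\big(\Gamma u(t)-f(t)+N_K^*(u(t))\big)\Big)^0=0 .
\]
\end{thm}

\begin{proof}
Steps 1--3, with $\mathcal K=K$ and $g=d^+u/dt+\Gamma u-f$, give everything except $u'\in L^2([0,T],V)$. Integrating \eqref{shift} and using $|w|\leq Mh$, we get
\[
\int_0^{T-h}\|U_N(t+h)-U_N(t)\|^2\,dt\leq C'h^2,
\]
with $C'$ independent of $N$ and $h$. Divide by $h^2$ and apply Fatou's lemma, first as $N\to\infty$ and then as $h\downarrow0$.
\end{proof}

The result on controls acting on finitely many shells, \cite[Theorem 4.3]{BD}, follows as well. We write $P_K$ for the projection onto $K$ and $d_K$ for the distance to $K$.

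\begin{thm}\label{third}
Let $K$ be a closed convex subset of $H$ with $0\in K$. Let $m$ be multiplication by the characteristic function of a finite subset of $\mathbb N$, and assume $P_Km=mP_K$. Let $u^0\in D(A)$ and $f\in W^{1,1}([0,T],H)$. For every $\delta>0$, equation \eqref{loop} with the feedback $g=-\delta^{-1}(mu-mP_Ku)$ has a solution $u\in W^{1,\infty}([0,T],H)\cap L^\infty([0,T],D(A))$, and
\[
\frac1\delta\int_0^Td_K^2(mu(t))\,dt\leq\Big(|u^0|+\int_0^T|f|\Big)^2 .
\]
\end{thm}

\begin{proof}
The feedback equals $-F(u)$, where $F(u)=\delta^{-1}m(I-P_K)(mu)$. By \eqref{proj}, $F$ is Lipschitz on $H$ and $(F(u),u)\geq\delta^{-1}d_K^2(mu)$.

The proof of Theorem \ref{main}, including Theorem \ref{propB}(4) and (5), needs only three facts about $B$. It is Lipschitz from bounded subsets of $H$ into $V'$, it maps bounded subsets of $V$ to bounded subsets of $H$, and $(B(u),u)\geq0$. All three hold for $B+F$. That proof, with the whole space $H$ as constraint set, therefore gives the solution $u$.

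Taking the scalar product of the equation with $u$ gives $(u',u)+\delta^{-1}d_K^2(mu)\leq(f,u)$. Hence $|u|\leq R=|u^0|+\int_0^T|f|$, and
\[
\frac1\delta\int_0^Td_K^2(mu)\,dt\leq\tfrac12|u^0|^2+R\int_0^T|f|\leq R^2 .\qedhere
\]
\end{proof}

\begin{rem}\label{misprints}
Our statements correct two misprints in the arXiv text of \cite{BD}. Let $\phi_1=(1,0,0,\dots)$.

Theorem 4.1 there has $g\in N_K(u)$, whereas its own equation for $d^+u/dt$, which is \eqref{right}, forces $g\in-N_K(u)$. The minus sign is necessary. Let $K$ be the unit ball of $H$, $u^0=\phi_1$ and $f=2\nu k_1^2\phi_1$. A control in $N_K(u)$ would give $(u',u)\geq(f,u)-\nu\|u\|^2>0$ near $t=0$, and $u$ would leave $K$. The formula for $g$ in \cite{BD} also carries an additional summand $N_K(u(t))$. This makes it a set, and \eqref{law} is an element of that set.

Theorem 4.2 there has $g\in L^2([0,T],H)$, whereas the paragraph introducing it announces $L^2([0,T],V')$. Only the latter holds in general. Let $K=\{v\in V:\operatorname{Re}\sum_nv_n=0\}$. Its normal cone is $\mathbb R\,(1,1,\dots)$, which meets $H$ only in $0$, so an $H$-valued control must vanish. But for $u^0=0$ and $f=\phi_1$, the uncontrolled solution is a positive multiple of $\phi_1$ for $t>0$, and so lies outside $K$.
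\end{rem}

\begin{ex}[Energy, helicity and enstrophy invariance]
Let $0\leq s\leq\frac12$, $\rho>0$ and $K=\{v\in D(A^s):|A^sv|\leq\rho\}$. This set is convex, and it is closed in $H$ by Fatou's lemma. It satisfies \eqref{res}, because the resolvent does not increase the modulus of any coordinate.

For $u\in D(A)\cap K$, the relation $w\in N_K(u)$ means that $(A^{-s}w,A^su)=\rho|A^{-s}w|$. By the equality case of the Cauchy--Schwarz inequality, $N_K(u)=\{0\}$ if $|A^su|<\rho$, and $N_K(u)=\{\alpha A^{2s}u:\alpha\geq0\}$ if $|A^su|=\rho$. Thus \eqref{law} gives $g=0$ in the first case, and in the second
\[
g=-\frac{\max\{0,\,(f-\nu Au-B(u),A^{2s}u)\}}{|A^{2s}u|^2}\,A^{2s}u .
\]
The values $s=\frac12$ and $s=\frac14$ give the enstrophy and helicity sets of \cite{BD}. The second is kept only approximately invariant there. In fact Theorem \ref{main} applies to it and gives exact invariance.
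\end{ex}

\section{Conclusion}

The flow invariance theorem for the sabra model follows from one sequence of ordinary differential equations and two estimates, one for the energy and one for time translates. The limit satisfies the single inequality \eqref{evi}. This inequality determines the right derivative at every time and, under the resolvent condition \eqref{res}, bounds the solution in $D(A)$. The model enters only through the three facts about $B$ listed in the proof of Theorem \ref{third}, so the argument applies to any shell model with the same dissipation whose nonlinearity has those properties.

\begin{thebibliography}{99}

\bibitem{BS} V. Barbu and S. S. Sritharan, \emph{Flow invariance preserving feedback controllers for the Navier--Stokes equation}, J. Math. Anal. Appl. \textbf{255} (2001), 281--307.

\bibitem{Be} Ph. B\'enilan, \emph{\'Equations d'\'evolution dans un espace de Banach quelconque et applications}, Th\`ese, Orsay, 1972.

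\bibitem{BD} T. Biswas and S. Dharmatti, \emph{Control problems and invariant subspaces for the sabra shell model of turbulence}, arXiv:1709.08874 (2017).

\bibitem{BrNS} H. Br\'ezis, \emph{In\'equations variationnelles relatives \`a l'op\'erateur de Navier--Stokes}, J. Math. Anal. Appl. \textbf{39} (1972), 159--165.

\bibitem{Br} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{BSt} H. Br\'ezis and G. Stampacchia, \emph{Sur la r\'egularit\'e de la solution d'in\'equations elliptiques}, Bull. Soc. Math. France \textbf{96} (1968), 153--180.

\bibitem{CLT} P. Constantin, B. Levant and E. S. Titi, \emph{Analytic study of shell models of turbulence}, Physica D \textbf{219} (2006), 120--141.

\bibitem{GKM} S. Gautam, K. Kinra and M. T. Mohan, \emph{2D and 3D convective Brinkman--Forchheimer equations perturbed by a subdifferential and applications to control problems}, arXiv:2301.01527 (2023).

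\bibitem{Ka} T. Kashiwabara, \emph{Local-in-time strong solvability of Navier--Stokes type variational inequalities by Rothe's method}, arXiv:2601.09190 (2026).

\bibitem{Lefter} A.-I. Lefter, \emph{Navier--Stokes equations with potentials}, Abstr. Appl. Anal. \textbf{2007}, Article ID 79406.

\bibitem{Lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, Paris, 1969.

\bibitem{Lvov} V. S. L'vov, E. Podivilov, A. Pomyalov, I. Procaccia and D. Vandembroucq, \emph{Improved shell model of turbulence}, Phys. Rev. E \textbf{58} (1998), 1811--1822.

\bibitem{MN} M. M\"uller and J. Naumann, \emph{On evolution inequalities of a modified Navier--Stokes type, I}, Aplikace matematiky \textbf{23} (1978), 174--184.

\end{thebibliography}

\end{document}
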